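\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{fullpage,enumitem,tikz,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Gcal}{\mathcal G}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Law}{\mathscr L}
\newcommand{\MCov}{{\rm MCov}}
\newcommand{\bm}{\mathbf m}
\newcommand{\bu}{\mathbf u}
\newcommand{\br}{\mathbf r}
\newcommand{\bq}{\mathbf q}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\epsilon}{\varepsilon}

\title{The Gradient Flow of the Bass Functional\\ Need Not Converge in Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

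\begin{abstract}
A Bass martingale from $\mu$ to $\nu$ is determined by the initial law of its underlying Brownian motion, the Bass measure. Backhoff-Veraguas, Pammer and Schachermayer proposed to find this measure through the $L^2$-gradient flow of a convex functional. They proved convergence in norm for irreducible, compactly supported pairs such that $\supp\mu$ avoids the boundary of the convex hull of $\supp\nu$. These assumptions ensure that a minimizer exists, and it is natural to ask whether existence alone suffices.

We show that it does not. In every dimension $d\ge2$ we construct an irreducible, compactly supported pair for which the flow fails to converge in norm from \emph{every} bounded initial value, although the Bass measure has moments of all orders and $\supp\mu$ touches the boundary in a single point. Both the dimension and the exponent are optimal: if a minimizer exists and $\nu$ is not concentrated on a hyperplane, then the flow converges in $L^p$ for all $p<2$, and in $L^2$ when $d=1$.
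\end{abstract}

\section{Introduction}

\subsection{Bass martingales}

Consider two probability measures $\mu\le_{cx}\nu$ in convex order, both belonging to the set $\Pcal_2(\R^d)$ of laws with finite second moment. The martingale Benamou--Brenier problem \cite{BBHK,HT} asks for the martingale from $\mu$ to $\nu$ that is closest to Brownian motion. Its solution, stretched Brownian motion, is described in \cite{BBST} in terms of the following processes.

\begin{definition}
Let $B$ be a Brownian motion with $B_0\sim\alpha$, and let $v\colon\R^d\to\R$ be convex with $\nabla v(B_1)\in L^2$. The process $\E[\nabla v(B_1)\,|\,B_t]$, $0\le t\le1$, is a \emph{Bass martingale}, and $\alpha$ is its \emph{Bass measure}.
\end{definition}

The pair $(\mu,\nu)$ is called \emph{irreducible} if, whenever $\mu(A)>0$ and $\nu(A')>0$, some martingale from $\mu$ to $\nu$ starts in $A$ and ends in $A'$ with positive probability.

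\subsection{The Bass functional and its flow}

Let $X\sim\mu$ and $\Gamma\sim\gamma_1$ be independent, where $\gamma_1$ is the standard Gaussian law. Put $\Gcal:=\sigma(X)$ and $L^p:=L^p(\Gcal;\R^d)$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. The maximal covariance $\MCov(\rho,\nu)$ is the supremum of $\E[\xi\cdot Y]$ over all $\xi\sim\rho$ and $Y\sim\nu$. The Bass functional of \cite{BST}, in the lifted form of \cite{BPS}, is
\[
V(Z):=\MCov\big(\Law(Z+\Gamma),\nu\big)-\E[Z\cdot X],\qquad Z\in L^2 .
\]
It is convex and differentiable, and the law of any minimizer is a Bass measure. The \emph{Bass flow} is the solution of $\frac{d}{dt}Z_t=-D_{Z_t}V$. Writing $C$ for the convex hull of $\supp\nu$, we recall the first main result of \cite{BPS}.

\begin{theorem}[{\cite[Theorem 1.8]{BPS}}]\label{thm:BPS}
Suppose that
\begin{enumerate}[label=\textup{(A\arabic*)},nosep]
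\item $(\mu,\nu)$ is irreducible;
\item $C$ is compact;
\item $\supp\mu$ lies in the interior of $C$.
\end{enumerate}
Then for every $Z_0\in L^2$ the Bass flow converges in norm to a minimizer of $V$. If $Z_0\in L^\infty$, the flow is bounded in $L^\infty$.
\end{theorem}

The reason given in \cite[Section 3.1]{BPS} for imposing (A3) is that $V$ may otherwise have no minimizer. When a minimizer does exist, the flow converges weakly by Bruck's theorem \cite{Bru}. We study whether it then converges in norm.

\subsection{Main results}

Our first result shows that the conclusions of Theorem \ref{thm:BPS} can fail when (A3) is violated at one point, even in the presence of a highly integrable minimizer.

\begin{theorem}\label{thm:main}
For every $d\ge2$ there is a pair $\mu\le_{cx}\nu$ on $\R^d$ satisfying \textup{(A1)} and \textup{(A2)} with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
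\item The support of $\nu$ is a parallelepiped $C$, the measure $\nu$ has a continuous density, and $\supp\mu\cap\partial C$ is a single point.
\item $V$ has a minimizer. It is unique up to additive constants and lies in $L^p$ for all $p<\infty$.
\item For every $Z_0\in L^\infty$ the Bass flow fails to converge in $L^2$-norm. The set of all initial values for which it fails is open and dense in $L^2$.
\item For every $Z_0$ in this set, $\Law(Z_t)$ has no limit in the Wasserstein distance $\Wcal_2$, and $\|Z_t\|_{L^p}\to\infty$ for every $p>2$.
\item For every $\epsilon>0$ there is $Z_0\in L^\infty$ such that the minimizer $Z^\star$ with $\E[Z^\star]=\E[Z_0]$ satisfies
\[
\|Z_t-Z^\star\|\ge(1-\epsilon)\|Z_0-Z^\star\|\qquad\text{for all }t\ge0 .
\]
\end{enumerate}
\end{theorem}

In particular the natural initializations $Z_0=0$ and $Z_0=X$ both fail. If compactness is given up, norm convergence can fail even when the Bass martingale is Brownian motion itself.

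\begin{theorem}\label{thm:BM}
For every $d\ge2$ there is a law $\mu$ on $\R^d$ with moments of all orders such that the following holds for $\nu=\mu\ast\gamma_1$. The variable $X$ minimizes $V$, but for every $\lambda>1$ the Bass flow started at $\lambda X$ fails to converge in $L^2$-norm.
\end{theorem}

Our last result shows that such examples exist neither for a smaller exponent nor on the line. It needs no compactness.

\begin{theorem}\label{thm:positive}
Let $\mu\le_{cx}\nu$ be in $\Pcal_2(\R^d)$, with $\nu$ not concentrated on an affine hyperplane, and suppose that $V$ has a minimizer. For every $Z_0\in L^2$ there is exactly one minimizer $Z^\star$ with $\E[Z^\star]=\E[Z_0]$, and
\begin{enumerate}[label=\textup{(\roman*)}]
\item $Z_t\to Z^\star$ in $L^p$ for every $1\le p<2$;
\item if $d=1$, then $Z_t\to Z^\star$ in $L^2$.
\end{enumerate}
\end{theorem}

Thus in our examples a fixed amount of second moment is carried to infinity on sets of vanishing probability. The density of $\nu$ in Theorem \ref{thm:main} vanishes on $\partial C$. We do not know whether the same behaviour is possible for a density that is bounded away from zero on $C$.

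\subsection{Related literature}

The closest work is \cite{BPS}. Besides Theorem \ref{thm:BPS}, it proves an exponential rate for $d=1$ under further assumptions and conjectures the same in higher dimensions. Ercan \cite[Theorem 18.9]{Er} has since obtained this extension. His theorem also concerns convergence to a bounded minimizer, so it does not apply when $\supp\mu$ reaches $\partial C$. Theorem \ref{thm:main} shows that beyond this regime one can lose norm convergence altogether, and not only the rate. For the computation of Bass martingales by fixed-point iteration see \cite{CHL,AMP}.

For irreducible pairs, convergence of optimizing sequences of dual potentials is studied in \cite{BBST,SS}. Schachermayer and Siorpaes \cite{SS} obtain convergence in $\nu$-measure, and in $L^1(\nu)$ when $\supp\mu$ is a compact subset of the interior of $C$. Theorem \ref{thm:positive}(i) is a counterpart of the first statement, for which we give a short direct proof. Other differences between $d=1$ and $d\ge2$ are the instability of martingale transport \cite{BJ} and the existence of Bass martingales which are not stretched Brownian motion \cite{BHP}. The latter phenomenon is absent from our examples, since a Bass martingale with Bass measure in $\Pcal_2(\R^d)$ is optimal \cite[Proposition 2.2]{BHP}.

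Baillon \cite{Ba} constructed a convex function on $\ell^2$ with a gradient trajectory that converges weakly but not strongly. Related examples are due to Genel and Lindenstrauss \cite{GL} and to Hundal \cite{Hu}. From these works we take the idea of turning a vector through infinitely many orthogonal directions, in steps so small that the total loss of length is summable. There the function, map or cone is designed for this purpose. Here the functional is prescribed, and the rotation has to be produced by two measures on $\R^d$. Finally, the proof of Theorem \ref{thm:positive}(ii) uses the classical link between submodular energies and order-preserving flows; see for instance \cite{CG}.

\section{Convergence in probability}\label{sec:general}

For $Z\in L^2$ let $Y_Z\sim\nu$ be the image of $Z+\Gamma$ under the Brenier map from $\Law(Z+\Gamma)$ to $\nu$. By \cite[Lemma 2.1]{BPS}, for any marginals in $\Pcal_2(\R^d)$ the functional $V$ is convex and Fr\'echet differentiable, with
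\begin{equation}\label{eq:grad}
D_ZV=\E[Y_Z\,|\,\Gcal]-X .
\end{equation}
The gradient flow of a continuous convex function on a Hilbert space exists for every initial value, is unique, and does not increase the distance between two trajectories \cite[Theorem 3.1]{Bre}. As $\mu$ and $\nu$ have the same mean, $V$ is invariant under adding constants and $\E[Z_t]$ is constant.

Suppose now that $\zeta$ minimizes $V$, and put $Y^\star:=Y_\zeta$ and $\Ecal(Z):=V(Z)-V(\zeta)$.

\begin{lemma}\label{lem:basic}
For all $Z\in L^2$,
\begin{equation}\label{eq:excess}
\Ecal(Z)=\MCov\big(\Law(Z+\Gamma),\nu\big)-\E[(Z+\Gamma)\cdot Y^\star].
\end{equation}
Along the flow, $\|Z_t-\zeta\|$ is non-increasing and
\begin{equation}\label{eq:decay}
\Ecal(Z_t)\le\frac{\|Z_0-\zeta\|^2}{2t}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:grad} we have $\E[Y^\star|\Gcal]=X$. Hence $\E[Z\cdot X]=\E[Z\cdot Y^\star]$ and $V(\zeta)=\E[\Gamma\cdot Y^\star]$, which gives \eqref{eq:excess}. Convexity yields $\frac12\frac{d}{dt}\|Z_t-\zeta\|^2\le-\Ecal(Z_t)$. Since $\Ecal(Z_t)$ is non-increasing, \eqref{eq:decay} follows by integration.
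\end{proof}

\begin{proposition}\label{prop:probability}
Suppose that $\nu$ is not concentrated on an affine hyperplane. If $(Z^n)$ is bounded in $L^2$, $\E[Z^n]=\E[\zeta]$ and $\Ecal(Z^n)\to0$, then $Z^n\to\zeta$ in probability.
\end{proposition}

\begin{proof}
By tightness we may assume that $(\zeta,Z^n-\zeta)$ converges in law. Choose copies $(\zeta_n,\Delta_n)$ of these pairs which converge almost surely to some $(\zeta',\Delta)$, and let $\Gamma$ be independent of all of them. Then $\E[\Delta]=0$, and it suffices to show that $\Delta$ is constant.

The variables $\xi_n:=\zeta_n+\Delta_n+\Gamma$ converge to $\xi:=\zeta'+\Delta+\Gamma$ almost surely, hence weakly in $L^2$. Let $v$ and $\tilde v$ be Brenier potentials from $\Law(\zeta+\Gamma)$ and $\Law(\xi)$ to $\nu$. Both are finite on $\R^d$, because these laws have positive densities. The variables $Y_n:=\nabla v(\zeta_n+\Gamma)$ converge almost surely to $Y:=\nabla v(\zeta'+\Gamma)$. They all have law $\nu$, so they also converge in $L^2$. By \eqref{eq:excess},
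\[
\Ecal(Z^n)\ge\E[\xi_n\cdot\nabla\tilde v(\xi)]-\E[\xi_n\cdot Y_n]\longrightarrow\MCov(\Law(\xi),\nu)-\E[\xi\cdot Y].
\]
So $(\xi,Y)$ is an optimal coupling, and $Y=\nabla\tilde v(\xi)$ by Brenier's theorem. By Fubini's theorem, $\Law(\Delta)$-almost every $\delta$ satisfies $\nabla\tilde v(\cdot+\delta)=\nabla v$ Lebesgue-almost everywhere.

Let $\theta$ be the difference of two such values $\delta$. Then $v(\cdot+\theta)-v$ is a constant $c$, and at every point of differentiability
\[
c=v(z)-v(z-\theta)\le\theta\cdot\nabla v(z)\le v(z+\theta)-v(z)=c .
\]
Thus $\nu$ is concentrated on $\{y:\theta\cdot y=c\}$, which forces $\theta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}, except for \textup{(ii)}]
Adding a constant to a minimizer, we find $Z^\star$ with the required mean. Proposition \ref{prop:probability} for constant sequences gives uniqueness. Together with Lemma \ref{lem:basic} it also gives $Z_t\to Z^\star$ in probability. The flow is bounded in $L^2$, so (i) follows.
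\end{proof}

In the setting of Theorem \ref{thm:positive} we define
\[
\Lambda(Z_0):=\lim_{t\to\infty}\|Z_t-Z^\star\| .
\]
The flow converges in norm if and only if $\Lambda(Z_0)=0$. Moreover $\Lambda$ is $1$-Lipschitz, because $Z_t-Z^\star$ is the centred version of $Z_t-\zeta$, and both the flow and centring are $1$-Lipschitz.

\section{The counterexample}

\subsection{Construction of the marginals}

We choose the convex function $v$ and the Bass measure $\alpha$ first, and read off the marginals from them. A minimizer is then known from the outset.

\paragraph{The function $v$.}
We treat two cases at once, the first for Theorem \ref{thm:main} and the second for Theorem \ref{thm:BM}:
\begin{enumerate}[label=(\Roman*)]
\item $b_1=(1,0,\dots,0)$, $b_2=(-2,1,0,\dots,0)$ and $g=\arctan$;
\item $b_1=(1,0,\dots,0)$, $b_2=(0,1,0,\dots,0)$ and $g(x)=x$.
\end{enumerate}
For $i\ge3$ let $b_i$ be the $i$-th standard unit vector. We expand $z=\sum_iz^ib_i$, refer to the $z^i$ as the coordinates of $z$, and call $z^1b_1+z^2b_2$ its planar part. Set
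\[
v(z):=\sum_{i=1}^d\int_0^{z^i}g(x)\,dx,\qquad\text{so that}\qquad b_i\cdot\nabla v(z)=g(z^i).
\]
Then $v$ is convex and $\nabla v$ is Lipschitz. Increments of $g$ will be estimated by the mean value theorem and the bounds
\begin{equation}\label{eq:g}
g'(x)\ge\frac1{1+x^2}\quad(x\in\R),\qquad
\Big|\log\frac{g'(x)}{g'(y)}\Big|\le2\Big|\log\frac xy\Big|\quad(x,y>0).
\end{equation}

\paragraph{The support of $\alpha$.}
Put $e_n:=b_1$ for odd $n$ and $e_n:=b_2$ for even $n$, and write
\[
[x,y]_n:=xe_n+ye_{n+1}=[y,x]_{n+1},\qquad c_n:=n^{20}.
\]
The measure $\alpha$ lives on a staircase in the lattice $\mathbb Zb_1+\mathbb Zb_2$. Its corners
\[
h_n:=[c_{n+2},c_{n+1}]_n,\qquad n\ge2,
\]
are called \emph{heads}. For $n\ge1$ and $0\le j\le n^4$, let $B_{n+1}^j$ be the set of lattice points on the L-shaped path
\[
h_{n+1}=[c_{n+2},c_{n+3}]_n\ \longrightarrow\ [c_{n+2},\,c_{n+1}+n^{10}]_n\ \longrightarrow\ [c_n-jn^{11},\,c_{n+1}+n^{10}]_n .
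\]
These sets increase with $j$, and we denote the largest by $B_{n+1}$. For $n\ge2$ let $J_{n+1}$ be the set of lattice points strictly between $h_n$ and $[c_{n+2},c_{n+1}+n^{10}]_n$. It bridges the gap between $B_n$ and $B_{n+1}$. For $n\ge3$ put
\[
A_n:=B_2\cup J_3\cup B_3\cup\dots\cup J_{n-1}\cup B_{n-1},\qquad T_n:=\{h_l:l\ge n+2\}.
\]
Each of $A_n$, $B_n$ and $B^j_{n+1}$ is connected in the lattice; see Figure \ref{fig}. The points $[x,y]_n$ of these sets satisfy
\begin{equation}\label{eq:position}
\begin{aligned}
&x\le c_n,&&y\le c_{n+1}&&\text{on }A_n,\\
&c_n+(n-1)^{10}\le x\le c_{n+2},&&y\le c_{n+1}&&\text{on }B_n,\\
&c_n-jn^{11}\le x\le c_{n+2},&&c_{n+1}+n^{10}\le y\le c_{n+3}&&\text{on }B^j_{n+1},\\
&x\ge c_{n+3},&&y\ge c_{n+3}&&\text{on }T_n .
\end{aligned}
\end{equation}
On $J_n$ we have $c_n<x<c_n+(n-1)^{10}$. Hence the sets $B_2,J_3,B_3,J_4,\dots$ are pairwise disjoint. The points of their union will be the atoms of $\alpha$.

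\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95]
\draw[thick] (0,0)--(0,-1.7)--(-3,-1.7);
\draw[thick] (4,0)--(0.45,0)--(0.45,-2.6);
\draw[thick] (4,2.2)--(4,0.45)--(-1.8,0.45);
\draw[dotted,thick] (0,0)--(0.45,0);
\draw[dotted,thick] (4,0)--(4,0.45);
\draw[dashed] (0,0)--(-1.8,0.45);
\fill (0,0) circle (2.5pt) node[below left]{$h_{n-1}$};
\fill (4,0) circle (2.5pt) node[below]{$h_n$};
\fill (4,2.2) circle (2.5pt) node[left]{$h_{n+1}$};
\draw[->] (4.2,0)--(5.1,0) node[right]{$e_n$};
\draw[->] (4,2.4)--(4,3.1) node[right]{$e_{n+1}$};
\node at (-1.7,-1.35){$A_n$};
\node at (0.9,-1.3){$B_n$};
\node at (1.5,0.85){$B^j_{n+1}$};
\end{tikzpicture}
\caption{The staircase in the coordinates $[x,y]_n$, not to scale. The bridges are dotted. The dashed segment turns as $j$ increases.}\label{fig}
\end{figure}

\paragraph{The weights.}
Every atom other than a head receives a \emph{level}. A point of $B_{n+1}$ has level $n^5+j$, where $j$ is the least index for which it lies in $B_{n+1}^j$. A point of $J_n$ has level $(n+1)^5$. We give weight $(n!)^{-6}$ to $h_n$ and weight $e^{-k^2}$ to each point of level $k$.

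There are $O(k^4)$ points of level $k$, each of norm $O(k^4)$, and $|h_n|=O(n^{20})$. After normalization the weights therefore define a probability measure $\alpha$ with moments of all orders. We write
\[
p_n:=\alpha(\{h_n\}),\qquad\omega_n:=|e_n|\sqrt{p_n},\qquad\text{so that}\qquad\omega_{n+1}/\omega_n\asymp n^{-3}.
\]

\paragraph{The marginals.}
Let $\zeta\sim\alpha$ be independent of $\Gamma$, and define
\[
Y^\star:=\nabla v(\zeta+\Gamma),\qquad X:=\E[Y^\star|\zeta],\qquad\mu:=\Law(X),\qquad\nu:=\Law(Y^\star).
\]

\begin{lemma}\label{lem:marginals}
The pair $(\mu,\nu)$ is in convex order and irreducible, $\nu$ has a density, $\Gcal=\sigma(\zeta)$, and $\zeta$ minimizes $V$. In case \textup{(I)}, assertions \textup{(i)} and \textup{(ii)} of Theorem \ref{thm:main} hold. In case \textup{(II)}, $X=\zeta$ and $\nu=\mu\ast\gamma_1$.
\end{lemma}

\begin{proof}
The Bass martingale given by $(\alpha,v)$ joins $\mu$ to $\nu$. The conditional law of $Y^\star$ given $\zeta$ is equivalent to $\nu$, which proves irreducibility. Since $\nabla v$ is a diffeomorphism onto its range, $\nu$ has a density. Each $b_i\cdot X$ is a strictly increasing function of $\zeta^i$, so $\Gcal=\sigma(\zeta)$. Now \eqref{eq:grad} gives $D_\zeta V=0$. The minimizer is unique up to constants by Section \ref{sec:general}. In case (II), $\nabla v$ is the identity.

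In case (I), the range of $\nabla v$ is the interior of $C=\{y:|b_i\cdot y|\le\pi/2\text{ for all }i\}$. The density of $\nu$ at $\nabla v(z)$ is a constant multiple of $\rho(z)\prod_i(1+(z^i)^2)$, where $\rho$ is the density of $\alpha\ast\gamma_1$. As $\alpha$ has all moments, $\rho$ decays faster than any power. Hence the density of $\nu$ is positive and continuous inside $C$ and tends to zero at $\partial C$. The atoms of $\mu$ lie in the interior of $C$. The first two coordinates of the atoms of $\alpha$ tend to $+\infty$ and the others vanish. So the atoms of $\mu$ have exactly one accumulation point, and it lies on $\partial C$.
\end{proof}

\subsection{Failure of strong convergence}

Let $\Delta_t(a)$ be the value of $Z_t-\zeta$ on the event $\{\zeta=a\}$. We follow the flow through the quantities
\begin{gather*}
\Pi_n(t):=\sum_{l\ge n}p_l\,\Delta_t(h_l)\cdot(b_1+b_2),\qquad
M_n(t):=p_n\,\Delta_t(h_n)\cdot e_n+\Pi_{n+1}(t),\\
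m_n(t):=\frac{M_n(t)}{\omega_n}=\langle Z_t-\zeta,W_n\rangle,\qquad
W_n:=\frac1{\omega_n}\Big(e_n\mathbf 1_{\{\zeta=h_n\}}+(b_1+b_2)\sum_{l>n}\mathbf 1_{\{\zeta=h_l\}}\Big).
\end{gather*}
Note that $\|W_n\|\to1$ and that $W_n\to0$ weakly. The following proposition is the core of the paper. It says that a positive component of the initial error along $W_n$ is almost entirely preserved.

\begin{proposition}\label{prop:key}
For every $D>0$ there are $K$ and $N$ such that, whenever $\|Z_0-\zeta\|\le D$ and $n\ge N$,
\[
\Lambda(Z_0)\ge m_n(0)-K\Big(n^{19}\omega_n+\frac{D_n}{n}\Big),\qquad\text{where }D_n^2:=\sum_{l\ge n}p_l|\Delta_0(h_l)|^2 .
\]
\end{proposition}

We postpone the proof to Subsection \ref{ssec:proof} and first derive the two theorems.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We are in case (I), and (i) and (ii) are in Lemma \ref{lem:marginals}.

(iii): Let $Z_0$ be bounded. Then $\Delta_0(h_l)=-h_l+O(1)$, so $D_n=O(n^{20}\omega_n)$ and $\Pi_{n+1}(0)/\omega_n=O(n^{14}\omega_n)$. For odd $n$ we have $\omega_n=\sqrt{p_n}$ and, since $b_1\cdot b_2=-2$,
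\[
-h_n\cdot e_n=2c_{n+1}-c_{n+2}=(1+o(1))\,n^{20}.
\]
Along odd $n$, the lower bound of Proposition \ref{prop:key} is therefore $(1+o(1))n^{20}\omega_n$. It is eventually positive, so $\Lambda(Z_0)>0$.

The set $\{\Lambda>0\}$ is open because $\Lambda$ is continuous. For arbitrary $Z_0\in L^2$ and $\delta>0$ we have $\langle Z_0+\delta W_n-\zeta,W_n\rangle\to\delta$. Since always $D_n\le D$, Proposition \ref{prop:key} gives
\begin{equation}\label{eq:dense}
\liminf_{n\to\infty}\Lambda(Z_0+\delta W_n)\ge\delta .
\end{equation}
Thus $\{\Lambda>0\}$ is dense.

(iv): By Theorem \ref{thm:positive}(i), $Z_t\to Z^\star$ in $L^1$ and weakly in $L^2$. So $\Law(Z_t)$ converges weakly to $\Law(Z^\star)$, while $\|Z_t\|^2\to\|Z^\star\|^2+\Lambda(Z_0)^2$. This excludes a limit in $\Wcal_2$. For $2<p<\infty$, H\"older's inequality gives $\vartheta\in(0,1)$ with
\[
0<\Lambda(Z_0)\le\|Z_t-Z^\star\|_{L^1}^{\vartheta}\,\|Z_t-Z^\star\|_{L^p}^{1-\vartheta}.
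\]
As $Z^\star\in L^p$, it follows that $\|Z_t\|_{L^p}\to\infty$.

(v): For $Z_0=\zeta+W_n$ we have $\|Z_0-Z^\star\|\le\|W_n\|\to1$. By \eqref{eq:dense}, $\Lambda(Z_0)>(1-\epsilon)\|Z_0-Z^\star\|$ for large $n$. Both sides are continuous in $Z_0$, so the inequality also holds for some bounded initial value. Finally, $\|Z_t-Z^\star\|\ge\Lambda(Z_0)$ for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BM}]
In case (II) with $Z_0=\lambda X$ we have $\Delta_0(h_l)=(\lambda-1)h_l$. Hence $m_n(0)=(\lambda-1+o(1))n^{20}\omega_n$ and $D_n=O(n^{20}\omega_n)$. Proposition \ref{prop:key} gives $\Lambda(Z_0)>0$.
\end{proof}

\subsection{Geometric auxiliary results}

We first describe the mechanism informally. At time $t$, atoms of mass much smaller than $1/t$ have not yet influenced the heads, whereas a connected chain of atoms of mass much larger than $1/t$ can only be displaced rigidly. At a suitable time we thus see three rigid bodies $A_n$, $B_n$ and $B_{n+1}^j$. The first is at rest, the second can slide away from it in direction $e_n$, and the third can slide away from the second in direction $e_{n+1}$. Monotonicity of optimal transport along the dashed segment in Figure \ref{fig} forces the second displacement to be at least about $jn$ times the first. As $j$ grows, this constraint slowly turns the error from $W_n$ to $W_{n+1}$. Then the bridge $J_n$ takes effect and the process repeats.

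From now on we fix $D$ and a flow with $\|Z_0-\zeta\|\le D$. The constant $K$ may change from line to line. Like the constants implicit in $O(\cdot)$ and $\asymp$, it depends only on $d$ and $D$. We assume that $n$ is large in terms of $d$ and $D$, and all estimates are uniform in $0\le j\le n^4$. Put
\[
k:=n^5+j,\qquad t_{n,j}:=e^{k^2+k},\qquad\kappa_n:=\frac{g'(c_n)}{g'(c_{n+1})},\qquad L_j:=jn\,\kappa_n(1+n^{-3}).
\]
By \eqref{eq:g}, $\kappa_n\to1$. Call an atom \emph{active} if it is a head or has level at most $k$. The active atoms are exactly the points of $A_n\cup B_n\cup B_{n+1}^j\cup T_n$.

Our first lemma identifies two quantities which can hardly decrease before time $t_{n,j}$.

\begin{lemma}\label{lem:monotone}
Let $F$ be $M_n+L_jM_{n+1}$ or $\Pi_{n+2}$. Then
\[
F(t)\ge F(s)-e^{-n^2}\qquad\text{for }0\le s\le t\le t_{n,j}.
\]
\end{lemma}

\begin{proof}
Put $R:=n^6$ and $Q(a):=\{z\in\R^d:|z^i-a^i|\le R\text{ for }i=1,2\}$. We first construct a convex function $\phi$ with Lipschitz constant $O(n^5)$ which, for every active atom $a$, agrees on $\nabla v(Q(a))$ with an affine minorant $\phi_a$. We denote the gradient of $\phi_a$ by $w(a)$.

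For $F=M_n+L_jM_{n+1}$, let $\ell_l(y):=e_l\cdot y-g(c_l+R)$ and
\[
\phi:=\max\{0,\ \ell_n,\ \ell_n+(1+L_j)\ell_{n+1}\}+L_j\,\ell_{n+2}^+ .
\]
We claim that the following choices work:
\[
\begin{array}{c|c|c}
a\in&\phi_a&w(a)\\\hline
A_n&0&0\\
B_n&\ell_n&e_n\\
B_{n+1}^j&\ell_n+(1+L_j)\ell_{n+1}&e_n+(1+L_j)e_{n+1}\\
T_n&\ell_n+(1+L_j)\ell_{n+1}+L_j\ell_{n+2}&(1+L_j)(b_1+b_2)
\end{array}
\]
In the first, second and fourth row, \eqref{eq:position} determines the signs of $\ell_n,\ell_{n+1},\ell_{n+2}$ on $\nabla v(Q(a))$, and the claim follows. In the third row we have $\ell_{n+2}\le0$, and \eqref{eq:g} gives
\begin{align*}
-\ell_n&\le g(c_n+R)-g(c_n-jn^{11}-R)=g'(c_n)(jn^{11}+2n^6)(1+O(n^{-5})),\\
\ell_{n+1}&\ge g(c_{n+1}+n^{10}-R)-g(c_{n+1}+R)=g'(c_{n+1})\,n^{10}(1+O(n^{-4})).
\end{align*}
The ratio of these bounds is $\kappa_n(jn+2n^{-4})(1+O(n^{-4}))\le1+L_j$. This proves the claim.

For $F=\Pi_{n+2}$ take $\phi(y):=\big((b_1+b_2)\cdot y-2g(c_{n+3})\big)^+$. Since $c_{l+1}-c_l\asymp l^{19}$, \eqref{eq:g} yields
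\[
g(c_{n+2}+R)+g(c_{n+3}+R)\le2g(c_{n+3})\le g(c_{n+3}-R)+g(c_{n+4}-R).
\]
So we may take $w=b_1+b_2$ on $T_n$ and $w=0$ on all other active atoms.

For an inactive atom $a$, let $\phi_a$ be any supporting affine function of $\phi$ at $\nabla v(a)$, and $w(a)$ its gradient. For every $Z\in L^2$, the variables $Y_Z$ and $Y^\star$ have the same law. Hence, by \eqref{eq:grad},
\[
\langle D_ZV,w(\zeta)\rangle=\E[\phi_\zeta(Y_Z)-\phi_\zeta(Y^\star)]\le\E[\phi(Y^\star)-\phi_\zeta(Y^\star)].
\]
The last integrand is at most $Kn^5|\Gamma|$, because $\phi-\phi_a$ vanishes at $\nabla v(a)$ and $\nabla v$ is Lipschitz. It is zero if $\zeta$ is active and $|\Gamma^1|,|\Gamma^2|\le R$. The inactive atoms have total mass at most $Kk^4e^{-(k+1)^2}$. Integrating along the flow and using $n^5\le k\le2n^5$, we obtain
\[
\langle Z_s-Z_t,w(\zeta)\rangle\le Kn^5e^{k^2+k}\Big(k^4e^{-(k+1)^2}+e^{-n^{12}/K}\Big)\le\tfrac13e^{-n^2}.
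\]

In both cases the contribution of the heads to $\langle Z_t-\zeta,w(\zeta)\rangle$ is exactly $F(t)$. The other atoms with $w(a)\ne0$ lie outside $A_n$, so their level is at least $(n-1)^5$. By Cauchy--Schwarz they contribute, at any time, at most
\[
Kn^5D\big(n^{20}e^{-(n-1)^{10}}\big)^{1/2}\le\tfrac13e^{-n^2}
\]
in absolute value. The lemma follows.
\end{proof}

Next we turn the smallness of $\Ecal(Z_{t_{n,j}})$ into pointwise constraints. In the rest of this subsection everything is evaluated at time $t_{n,j}$, unless another time is indicated. Let $\bar g(x):=\int_x^{x+1}g$. Each value $\bar g'(x)$ is a value of $g'$ on $[x,x+1]$, so \eqref{eq:g} controls the increments of $\bar g$ as well.

\begin{lemma}\label{lem:swap}
Let $a\ne a'$ belong to $A_n\cup B_n\cup B_{n+1}^j$. Let $s,s'$ be points in the span of $b_1,b_2$ with $|s^i-a^i|\le1$ and $|s'^i-a'^i|\le1$ for $i=1,2$. Then
\[
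\sum_{i=1}^2\big(\Delta^i(a)-\Delta^i(a')+s^i-s'^i\big)\big(\bar g(s^i)-\bar g(s'^i)\big)\ge-Ke^{-n^5}.
\]
\end{lemma}

\begin{proof}
Let $U$ be uniform on $\{z:0\le z^i\le1\text{ for all }i\}$. Both atoms have mass at least $e^{-k^2}/K$, and the Gaussian density is bounded below on bounded sets. So for $q:=e^{-k^2}/K$ with suitable $K$, the law of $(\zeta,\zeta+\Gamma)$ dominates $q\Law(a,s+U)+q\Law(a',s'+U)$. Consequently the law of $(Z+\Gamma,Y^\star)$ dominates
\[
q\,\Law\big(\Delta(a)+s+U,\nabla v(s+U)\big)+q\,\Law\big(\Delta(a')+s'+U,\nabla v(s'+U)\big).
\]
Exchange the second components of these two pairs. This preserves both marginals and increases the expected inner product by
\[
-q\,\big(\Delta(a)-\Delta(a')+s-s'\big)\cdot\E[\nabla v(s+U)-\nabla v(s'+U)],
\]
which is $-q$ times the sum in the statement. By \eqref{eq:excess} and \eqref{eq:decay}, the increase is at most $D^2e^{-k^2-k}/2$. It remains to divide by $q$.
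\end{proof}

Define $\theta_j\in[0,\pi/2)$ and an orthonormal frame of $\R^2$ by
\[
\tan\theta_j:=L_j\frac{\omega_{n+1}}{\omega_n},\qquad\br_j:=(\cos\theta_j,\sin\theta_j),\qquad\br_j^\perp:=(-\sin\theta_j,\cos\theta_j).
\]
Thus
\begin{equation}\label{eq:angles}
\tan\theta_j=j\tau_n\qquad\text{with }\tau_n\asymp n^{-2}.
\end{equation}

\begin{lemma}\label{lem:lever}
Write $[x,x']_n$ and $[y',y]_n$ for the planar parts of $\Delta(h_n)$ and $\Delta(h_{n+1})$. Put $\bu:=(\omega_nx,\omega_{n+1}y)$ and $\eta:=n^{-3}|\bu|+n^{19}\omega_n$. Then
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\omega_n(|x'|+|y'-x|)\le K\eta$;
\item $\br_j^\perp\cdot\bu\ge-K\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
All points below have coordinates $O(n^{20})$. There $\bar g'\ge n^{-40}/K$, so the error term of Lemma \ref{lem:swap} remains exponentially small after each division that we perform.

We begin with the rigidity of the three bodies. Let $a,a'$ be lattice neighbours in $A_n$, $B_n$ or $B_{n+1}^j$, and let $i\in\{1,2\}$. Lemma \ref{lem:swap} with $s=a+n^{-20}b_i$ and $s'=a$ gives $\Delta^i(a')-\Delta^i(a)\le2n^{-20}$. The three sets are connected and have $O(n^{20})$ points, and $p_2|\Delta(h_2)|^2\le D^2$. Hence the planar part of $\Delta$ equals
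\begin{equation}\label{eq:rigid}
O(1)\text{ on }A_n,\qquad[x,x']_n+O(1)\text{ on }B_n,\qquad[y',y]_n+O(1)\text{ on }B_{n+1}^j .
\end{equation}

(i): Let $l\in\{n,n+1\}$, and let $[\beta,\beta']_l$ be the planar part of $\Delta(h_l)-\Delta(h_{l-1})$. Apply Lemma \ref{lem:swap} to
\[
a=s=[c_l+(l-1)^{10},\sigma]_l\in B_l^0,\qquad a'=s'=[c_l,\sigma']_l\in B_{l-1},
\]
once with $(\sigma,\sigma')=(c_{l+1},c_l)$ and once with $(\sigma,\sigma')=(c_l,c_{l+1})$. By \eqref{eq:rigid} we obtain, for both signs,
\[
\big(\beta+O(n^{10})\big)\,\iota\ \pm\ \big(\beta'+O(n^{19})\big)\,\iota'\ge-Ke^{-n^5},
\]
where
\[
\iota=\bar g(c_l+(l-1)^{10})-\bar g(c_l)\asymp n^{10}g'(c_n),\qquad\iota'=\bar g(c_{l+1})-\bar g(c_l)\asymp n^{19}g'(c_n).
\]
So $|\beta'|\le K(n^{-9}|\beta|+n^{19})$. For $l=n$ we have $(\beta,\beta')=(x,x')+O(1)$, and for $l=n+1$ we have $(\beta,\beta')=(y-x',y'-x)$. Together these give
\[
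|x'|+|y'-x|\le K\big(n^{-9}(|x|+|y|)+n^{19}\big).
\]
Since $\omega_n\le Kn^3\omega_{n+1}$, multiplication by $\omega_n$ proves (i).

(ii): Apply Lemma \ref{lem:swap} to the ends of the dashed segment,
\[
a=s=[c_n-jn^{11},c_{n+1}+n^{10}]_n\in B_{n+1}^j,\qquad a'=s'=h_{n-1}=[c_n,c_{n+1}]_n\in A_n .
\]
By \eqref{eq:rigid} this gives $y+O(n^{10})\ge\tilde L\,(y'+O(n^{15}))$, where by \eqref{eq:g}
\[
\tilde L=\frac{\bar g(c_n)-\bar g(c_n-jn^{11})}{\bar g(c_{n+1}+n^{10})-\bar g(c_{n+1})}=jn\,\kappa_n(1+O(n^{-5}))=L_j(1+O(n^{-3})).
\]
Multiply by $\omega_{n+1}\cos\theta_j$, and use $L_j\omega_{n+1}\cos\theta_j=\omega_n\sin\theta_j$ and then (i):
\[
\omega_{n+1}y\cos\theta_j\ge(1+O(n^{-3}))\,\omega_ny'\sin\theta_j-Kn^{15}\omega_n\ge\omega_nx\sin\theta_j-K\eta .\qedhere
\]
\end{proof}

We now express the last constraint in terms of $\bm(t):=(m_n(t),m_{n+1}(t))$. The heads in $T_n$ are not controlled by Lemma \ref{lem:lever}, but they enter with a favourable sign. Put
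\[
\epsilon_n:=n^{19}\omega_n+n^{-3}D_n .
\]
As $\omega_n$ decays only factorially, we have
\begin{equation}\label{eq:tiny}
n^5e^{-n^2}/\omega_{n+1}\le\epsilon_n .
\end{equation}

\begin{lemma}\label{lem:cone}
At time $t_{n,j}$ we have $\br_j^\perp\cdot\bm\ge-K\big(n^{-3}|\br_j\cdot\bm|+\epsilon_n\big)$.
\end{lemma}

\begin{proof}
In the notation of Lemma \ref{lem:lever}, the definitions give
\begin{align*}
m_n&=\omega_nx+O(\omega_n|x'|)+O\big(n^{-3}\omega_{n+1}(|y|+|y'|)\big)+\Pi_{n+2}/\omega_n,\\
m_{n+1}&=\omega_{n+1}y+O(\omega_{n+1}|y'|)+\Pi_{n+2}/\omega_{n+1}.
\end{align*}
By Lemma \ref{lem:lever}(i) the three error terms are $O(\eta)$. Thus $\bm=\bu+\Pi_{n+2}\,\bq+O(\eta)$ with $\bq:=(1/\omega_n,1/\omega_{n+1})$. Lemma \ref{lem:monotone} and Cauchy--Schwarz yield
\[
\Pi_{n+2}\ge\Pi_{n+2}(0)-e^{-n^2}\ge-K\omega_{n+2}D_n-e^{-n^2},
\]
so that $\Pi_{n+2}^-|\bq|\le K\epsilon_n$. With $\bu':=\Pi_{n+2}^+\,\bq$ we arrive at
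\[
\bm=\bu+\bu'+O(n^{-3}|\bu|+\epsilon_n).
\]
In particular $|\bu|\le K(|\bm|+|\bu'|+\epsilon_n)$.

By \eqref{eq:angles} we have $\cos\theta_j\ge n^{-2}/K$, whereas $\omega_{n+1}/\omega_n=O(n^{-3})$. Hence $\br_j^\perp\cdot\bu'\ge n^{-2}|\bu'|/K$. Together with Lemma \ref{lem:lever}(ii), this gives
\[
\br_j^\perp\cdot\bm\ge\frac{|\bu'|}{Kn^2}-Kn^{-3}(|\bm|+|\bu'|)-K\epsilon_n\ge-Kn^{-3}|\bm|-K\epsilon_n .
\]
If $\br_j^\perp\cdot\bm\ge0$ there is nothing to prove. Otherwise we insert $|\bm|\le|\br_j\cdot\bm|+|\br_j^\perp\cdot\bm|$ and absorb the last term on the left.
\end{proof}

\subsection{Postponed proof}\label{ssec:proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
We first follow the flow from $t_{n,0}$ to $t_{n+1,0}$. Extend the notation by $\theta_{n^4+1}:=\pi/2$ and $t_{n,n^4+1}:=t_{n+1,0}$, and put
\[
f_j:=\br_j\cdot\bm(t_{n,j}),\qquad\delta_j:=\theta_{j+1}-\theta_j .
\]
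Then $f_0=m_n(t_{n,0})$ and $f_{n^4+1}=m_{n+1}(t_{n+1,0})$. By \eqref{eq:angles},
\[
0<\delta_j\le Kn^{-2}\quad(0\le j\le n^4),\qquad\sum_{j=0}^{n^4}\delta_j=\frac\pi2 .
\]

For $j\le n^4$ we have $\br_j\cdot\bm=\cos\theta_j\,(M_n+L_jM_{n+1})/\omega_n$, while $\br_{n^4+1}\cdot\bm=M_{n+1}/\omega_{n+1}$. We apply Lemma \ref{lem:monotone} with indices $(n,j+1)$, or with $(n+1,0)$ in the last step, and then Lemma \ref{lem:cone}. For $0\le j\le n^4$ this gives
\begin{align*}
f_{j+1}&\ge\br_{j+1}\cdot\bm(t_{n,j})-e^{-n^2}/\omega_{n+1}\\
&=f_j\cos\delta_j+\big(\br_j^\perp\cdot\bm(t_{n,j})\big)\sin\delta_j-e^{-n^2}/\omega_{n+1}\\
&\ge f_j\cos\delta_j-K\delta_j\big(n^{-3}|f_j|+\epsilon_n\big)-e^{-n^2}/\omega_{n+1}.
\end{align*}
Since $\cos\delta_j\ge1-Kn^{-2}\delta_j$, it follows that
\[
f_{j+1}^+\ge(1-Kn^{-2}\delta_j)f_j^+-K\delta_j\epsilon_n-e^{-n^2}/\omega_{n+1},
\]
the case $f_j\le0$ being trivial. Iterating over $j$ and using \eqref{eq:tiny}, we obtain
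\begin{equation}\label{eq:stage}
m_{n+1}(t_{n+1,0})^+\ge(1-Kn^{-2})\,m_n(t_{n,0})^+-K\epsilon_n .
\end{equation}

Now we iterate \eqref{eq:stage}. Lemma \ref{lem:monotone} with $j=0$ and \eqref{eq:tiny} give $m_n(t_{n,0})\ge m_n(0)-\epsilon_n$. Further, $\sum_{l\ge n}\epsilon_l\le K(n^{19}\omega_n+n^{-2}D_n)$ and $|m_n(0)|\le KD_n$. Hence for all $l\ge n$,
\[
m_l(t_{l,0})^+\ge\Big(1-\frac Kn\Big)m_n(0)^+-K\big(n^{19}\omega_n+n^{-2}D_n\big)\ge m_n(0)-K\Big(n^{19}\omega_n+\frac{D_n}n\Big).
\]
On the other hand,
\[
m_l(t_{l,0})^+\le\|Z_{t_{l,0}}-Z^\star\|\,\|W_l\|+|\langle Z^\star-\zeta,W_l\rangle|\longrightarrow\Lambda(Z_0)\qquad(l\to\infty),
\]
because $\|W_l\|\to1$ and $W_l\to0$ weakly. This completes the proof.
\end{proof}

\section{The one-dimensional case}

We return to general marginals $\mu\le_{cx}\nu$ in $\Pcal_2(\R)$. On the line, a maximum principle prevents the error from being amplified on small sets.

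\begin{lemma}\label{lem:submodular}
For $d=1$ and all $Z,Z'\in L^2$,
\[
V(Z\vee Z')+V(Z\wedge Z')\le V(Z)+V(Z').
\]
\end{lemma}

\begin{proof}
Translating $X$ and $\nu$ by the same constant leaves $V$ unchanged, so we may assume that $\nu$ is centred. Write $Q$ for quantile functions and $F$ for distribution functions. The function $H(u):=\int_u^1Q_\nu$ is concave on $[0,1]$. For square-integrable $\xi$ we have $Q_\xi(u)=\int_\R(\mathbf 1_{\{F_\xi(x)<u\}}-\mathbf 1_{\{x<0\}})\,dx$, so by Fubini's theorem
\[
\MCov(\Law(\xi),\nu)=\int_0^1Q_\xi(u)Q_\nu(u)\,du=\int_\R H(F_\xi(x))\,dx .
\]
Take $\xi=Z+\Gamma$ and $\xi'=Z'+\Gamma$. Then $F_{\xi\vee\xi'}+F_{\xi\wedge\xi'}=F_\xi+F_{\xi'}$, and both $F_\xi$ and $F_{\xi'}$ lie between $F_{\xi\vee\xi'}$ and $F_{\xi\wedge\xi'}$. Concavity gives
\[
H(F_{\xi\vee\xi'})+H(F_{\xi\wedge\xi'})\le H(F_\xi)+H(F_{\xi'}).
\]
We integrate over $\R$ and note that $\xi\vee\xi'=(Z\vee Z')+\Gamma$ and $\xi\wedge\xi'=(Z\wedge Z')+\Gamma$. The linear part of $V$ contributes equally to both sides of the claim.
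\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}\,\textup{(ii)}]
Let $Z'$ be any minimizer. By convexity and Lemma \ref{lem:submodular}, for all $Z\in L^2$,
\begin{align*}
\langle D_ZV,(Z-Z')^+\rangle&\ge V(Z)-V(Z\wedge Z')\ge V(Z\vee Z')-V(Z')\ge0,\\
-\langle D_ZV,(Z'-Z)^+\rangle&\ge V(Z)-V(Z\vee Z')\ge V(Z\wedge Z')-V(Z')\ge0 .
\end{align*}
So $\|(Z_t-Z')^+\|^2$ and $\|(Z'-Z_t)^+\|^2$ are non-increasing. For $r>0$, take $Z'=Z^\star+r$ in the first expression and $Z'=Z^\star-r$ in the second. Their sum is then $\|(|Z_t-Z^\star|-r)^+\|^2$, and therefore
\[
\|Z_t-Z^\star\|\le\big\||Z_t-Z^\star|\wedge r\big\|+\big\|(|Z_0-Z^\star|-r)^+\big\| .
\]
By part (i) the first term tends to zero as $t\to\infty$. The second tends to zero as $r\to\infty$.
\end{proof}

\end{document}
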